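# The Price of Combining EB and SURE for Regularized Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**— Kernel-based regularization is usually tuned by empirical Bayes (EB), which is valued for its robustness to ill-conditioning, or by Stein's unbiased risk estimator (SURE), which predicts almost as well as the best hyper-parameter. We determine to what extent one estimator can have both properties. We consider FIR models with Gaussian noise of known variance $\sigma^2$, and kernels with a free scale and finitely many arbitrary positive definite shapes. An estimator is called $\delta$-robust if its mean squared impulse response error is at most $1+\delta$ times that of EB under every prior of the kernel family with at least one degree of freedom. Let $p$ be the model order, $\kappa$ a bound on the condition number of the Gram matrix, and $\ell=\log(\kappa/\delta)\ge0$. We show that a data-driven index in the EB–SURE family of Zhang, Chen and Mu is $\delta$-robust and, for every system, satisfies a prediction oracle inequality with the additional term $\sigma^2\Psi_p(\ell)$ and a logarithmic remainder. The function $\Psi_p(\ell)$ is explicit and lies between $2\ell$ and $4\ell$. Conversely, if $\ell\to\infty$, $p\ge6$ and $\log p+\log(1+1/\delta)=o(\ell)$, no $\delta$-robust estimator of any kind can reduce this term to first order for the ridge kernel with suitable periodic inputs. For fixed $p\ge6$, the same holds for every fixed kernel family and all inputs with condition number $\kappa$ whose five largest Gram eigenvalues are comparable. We also give an input for which every data-independent index is far from this trade-off.

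**Index Terms**— Linear system identification, kernel-based regularization, empirical Bayes, Stein's unbiased risk estimator, ill-conditioning, oracle inequality.

## I. Introduction

Kernel-based regularization estimates an impulse response by encoding its stability and smoothness in a kernel matrix [1]–[3]. The kernel depends on a few hyper-parameters that must be learned from the data. The two standard tools for this step are the empirical Bayes (EB) estimator and Stein's unbiased risk estimator (SURE).

Their merits are complementary. SURE converges to the hyper-parameter that is best for prediction, whereas EB in general does not [4]. SURE also obeys oracle inequalities that do not involve the conditioning of the regression matrix [5]; see [6], [7] for aggregation and for more general families. On the other hand, EB is the more reliable estimator of the impulse response when the input is poor [8], [9], and SURE then occasionally produces very large errors [10]. A second-order comparison for fixed regression problems is given in [11]. For a single ordered family of smoothers, enlarged penalties stabilize risk estimation in ill-posed problems [12], [13]. These last results control one loss and make no comparison with EB.

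This paper is motivated by the work of Zhang, Chen and Mu [14], [15], who sought an estimator with the advantages of both methods. They joined EB and SURE through an index $\alpha\in[1,2]$; a related family for spline smoothing appears in [16]. In the simulations of [14] an interior index was best, and the choice of the index was posed as a problem. Behind it lies a more basic question: *can any estimator be as robust as EB and predict as well as SURE, and if not, how much must be given up?*

We answer this question for Gaussian noise of known variance and for kernels with a free scale and finitely many shapes. Robustness is measured against EB under the priors on which EB is based, and prediction is measured for every fixed system. The results are as follows.

1. Under any such prior, the SURE value of the EB estimate exceeds the minimal SURE value by an amount with an explicit exponential tail. The bound does not depend on the input or the signal-to-noise ratio, and the kernels need not commute (Proposition 1).
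2. Leaving EB only when this gap is large preserves its robustness. The cost in prediction is an explicit function of the model order and the logarithm of the condition number (Theorem 1).
3. As the conditioning deteriorates, and under the growth conditions of Assumption 2, no estimator has a smaller worst-case cost to first order (Theorem 2 and Corollary 1).
4. For a suitable input, every data-independent index does far worse (Proposition 3).

Compromises between Bayes and worst-case risk go back to Hodges and Lehmann [17], and Yang [18] proved that the strengths of AIC and BIC cannot be shared. Our lower bound uses the change-of-measure idea of Brown and Low [19]. To the best of our knowledge, the tail bound and the trade-off curve obtained here are new.

Section II sets up the problem. Section III presents the estimators and their finite sample and asymptotic properties. Section IV treats fixed indices, and Section V concludes. The proofs are in the Appendix. Throughout, $C$ denotes positive absolute constants that may change from line to line.

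## II. Regularized Linear System Identification

### A. Regularized Least Squares

We work with the finite impulse response (FIR) model $y(t)=\sum_{k=1}^p g_ku(t-k)+v(t)$, $t=1,\dots,n$. In matrix form,

$$Y=\Phi\theta+V,\qquad \theta=[g_1,\dots,g_p]^T,\qquad \Phi_{tk}=u(t-k).\tag{1}$$

**Assumption 1:** The matrix $\Phi$ is deterministic and has full column rank. The noise is $V\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma^2>0$ known.

The eigenvalues of $\Phi^T\Phi$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\kappa$ is a number with $\lambda_1/\lambda_p\le\kappa$. For a kernel matrix $K(\eta)$, the regularized least squares estimator is

$$\hat\theta(\eta)=K(\eta)\Phi^TQ^{-1}Y,\qquad Q=\Phi K(\eta)\Phi^T+\sigma^2I_n.\tag{2}$$

Its degrees of freedom are $\mathrm{df}(\eta)=\mathrm{Tr}(I_n-\sigma^2Q^{-1})$.

### B. Kernel Design

The kernel family is

$$K(\eta)=cK_j,\qquad \eta=(c,j)\in\Omega=[0,\infty)\times\{1,\dots,J\},\tag{3}$$

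where the shapes $K_1,\dots,K_J$ are arbitrary positive definite matrices. This covers the SS, DC and TC kernels [1], [2] with their decay and correlation parameters on a finite interior grid, as well as the choice among these kernels. The ridge kernel is the case $J=1$, $K_1=I_p$. We normalize each shape to have largest eigenvalue one and let $\chi$ be the largest of their condition numbers, so that $\chi^{-1}I\preceq K_j\preceq I$.

### C. Hyper-parameter Estimation

The family of [14] is $\hat\eta_\alpha=\arg\min_{\eta\in\Omega}\mathscr C_\alpha(\eta)$, where

$$\mathscr C_\alpha(\eta)=\sigma^{2\alpha}Y^TQ^{-\alpha}Y+\frac{\alpha\sigma^2}{\alpha-1}\mathrm{Tr}\big(I_n-(\sigma^2Q^{-1})^{\alpha-1}\big),\quad \alpha\in(1,2],\tag{4}$$

and $\mathscr C_1$ is the limit as $\alpha\to1^+$. Thus $\hat\eta_1$ is EB and $\hat\eta_2$ is SURE. We write $\hat\theta^{\rm eb}=\hat\theta(\hat\eta_1)$.

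The strength of SURE concerns prediction for a fixed system $\theta_0$. For any estimator $\hat\theta$, let

$$\mathrm{MSE}(\hat\theta,\theta_0)=E\|\Phi(\hat\theta-\theta_0)\|^2,\qquad \mathrm{MSE}^*(\theta_0)=\inf_{\eta\in\Omega}\mathrm{MSE}(\hat\theta(\eta),\theta_0).$$

Letting $c\to\infty$ shows that $\mathrm{MSE}^*(\theta_0)\le p\sigma^2$. For $\gamma\in[0,1]$, define the *excess* of $\hat\theta$ by

$$\Delta_\gamma(\hat\theta)=\sigma^{-2}\sup_{\theta_0\in\mathbb R^p}\big\{\mathrm{MSE}(\hat\theta,\theta_0)-(1+\gamma)\mathrm{MSE}^*(\theta_0)\big\}.\tag{5}$$

The strength of EB concerns the impulse response itself. We say *under the prior $\eta_0$* when $\theta\sim\mathcal N(0,K(\eta_0))$ is independent of $V$, and we then write $R(\hat\theta,\eta_0)=E\|\hat\theta-\theta\|^2$.

**Definition 1:** An estimator $\hat\theta$ is *$\delta$-robust* if $R(\hat\theta,\eta_0)\le(1+\delta)R(\hat\theta^{\rm eb},\eta_0)$ for every $\eta_0\in\Omega$ with $\mathrm{df}(\eta_0)\ge1$.

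Our problem is to find the smallest excess of a $\delta$-robust estimator.

## III. The Price of Combining EB and SURE

We first pass to canonical coordinates. Put

$$z=\sigma^{-1}(\Phi^T\Phi)^{-1/2}\Phi^TY,\qquad \mu=\sigma^{-1}(\Phi^T\Phi)^{1/2}\theta,$$

$$B(c,j)=(I+cG_j)^{-1},\qquad G_j=\sigma^{-2}(\Phi^T\Phi)^{1/2}K_j(\Phi^T\Phi)^{1/2}.$$

Then $z=\mu+e$ with $e\sim\mathcal N(0,I_p)$. An estimator $\hat\theta$ corresponds to $\hat\mu=\sigma^{-1}(\Phi^T\Phi)^{1/2}\hat\theta$, and (2) becomes $\hat\mu=(I-B(\eta))z$. Under the prior $\eta_0$ we have $z\sim\mathcal N(0,B(\eta_0)^{-1})$. Up to terms free of $\eta$, $\mathscr C_\alpha/\sigma^2$ equals

$$z^TB^\alpha z-\tfrac{\alpha}{\alpha-1}\mathrm{Tr}\,B^{\alpha-1}\quad(\alpha>1),\qquad z^TBz-\log\det B\quad(\alpha=1).\tag{6}$$

As $c\to\infty$, the first expression tends to zero from below and the second to $+\infty$, so minimizers exist. Ties are broken by a fixed measurable function of $z$. We write the SURE criterion as

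$$S(B)=\|Bz\|^2+2\,\mathrm{Tr}(I-B).$$

All our results involve the function $\Psi_p:[0,\infty)\to[0,\infty)$ defined by

$$\Psi_p(s)=\frac{px^2}{1+x},\qquad\text{where }x\ge0\text{ solves }\ \frac p2\big(x-\log(1+x)\big)=s.\tag{7}$$

Differentiation gives $\Psi_p'(s)=2(2+x)/(1+x)\in(2,4]$, so $2s\le\Psi_p(s)\le4s$. The ratio $\Psi_p(s)/s$ is a continuous function of $p/s$ alone. It tends to 2 as $p/s\to0$ and to 4 as $p/s\to\infty$.

The key fact is that no competitor is likely to beat the correct kernel in SURE by much.

**Lemma 1:** Let $0\prec B_0\preceq I_p$ and $0\preceq B\preceq I_p$, not necessarily commuting, and let $z\sim\mathcal N(0,B_0^{-1})$. Then for all $s\ge0$,

$$P\big(S(B_0)-S(B)\ge\Psi_p(s)\big)\le e^{-s}.$$

This suggests keeping EB unless SURE objects by more than $\Psi_p(s)$.

**Definition 2:** A hyper-parameter estimator $\hat\eta$ is *guarded at level $s$* if it always satisfies

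$$\mathscr C_2(\hat\eta)\le\mathscr C_2(\hat\eta_2)+\sigma^2\Psi_p(s),\tag{8}$$

and $\hat\eta=\hat\eta_1$ whenever $\hat\eta_1$ satisfies (8).

For example, take any finite set of indices that contains 1 and 2, and let

$$\hat\alpha=\text{the smallest index in this set for which }\hat\eta_\alpha\text{ satisfies (8)}.\tag{9}$$

Then $\hat\eta_{\hat\alpha}$ is guarded. Another example is the minimizer of $\mathscr C_1$ subject to (8), with ties resolved in favor of $\hat\eta_1$.

### A. Finite Sample Properties

We first show that Lemma 1 survives when the correct kernel is replaced by the EB estimate and the competitor by the SURE estimate.

**Proposition 1:** Suppose that Assumption 1 holds. Under any prior $\eta_0\in\Omega$ and for all $s\ge0$,

$$P\big(\mathscr C_2(\hat\eta_1)-\mathscr C_2(\hat\eta_2)>\sigma^2\Psi_p(s)\big)\le13J^2(2p+4s)^3e^{-s}.$$

**Proposition 2:** Suppose that Assumption 1 holds. Let $\hat\theta=\hat\theta(\hat\eta)$ and $\varepsilon(s)=53J^2(2p+4s)^4e^{-s}$.

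1) If $\hat\eta$ always satisfies (8), then for every $\theta_0\in\mathbb R^p$,

$$\sqrt{\mathrm{MSE}(\hat\theta,\theta_0)}\le\sqrt{\mathrm{MSE}^*(\theta_0)+\sigma^2\Psi_p(s)}+C\sigma\sqrt{\log(2J(p+s))}.\tag{10}$$

2) If $\hat\eta$ is guarded at level $s$, then under every prior $\eta_0\in\Omega$ and for every matrix $W\succeq0$,

$$E\|W^{1/2}(\hat\theta-\theta)\|^2\le E\|W^{1/2}(\hat\theta^{\rm eb}-\theta)\|^2+\varepsilon(s)\,\sigma^2\lambda_{\max}\big(W(\Phi^T\Phi)^{-1}\big).\tag{11}$$

**Remark 1:** For $s=0$, (10) is an oracle inequality for SURE of the kind known since [5]. What matters here is that the slack enters with coefficient one. Inequality (11) holds for all quadratic criteria at once, including frequency-weighted ones.

**Theorem 1:** Suppose that Assumption 1 holds and $0<\delta\le\kappa$. Put $\ell=\log(\kappa/\delta)$ and $\Lambda=\log(2J(p+\ell))$, and let $s\ge0$ be the smallest number with $\varepsilon(s)\le e^{-\ell}$. If $\hat\eta$ is guarded at level $s$, then $\hat\theta(\hat\eta)$ is $\delta$-robust and

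$$\Delta_\gamma(\hat\theta(\hat\eta))\le(1+\gamma)\Psi_p(\ell)+C\Lambda/\gamma\qquad\text{for all }\gamma\in(0,1].\tag{12}$$

In particular, for fixed $\delta$, the prediction MSE is at most $(1+o(1))\mathrm{MSE}^*(\theta_0)$ whenever $\mathrm{MSE}^*(\theta_0)/\sigma^2$ is of larger order than $\log(2\kappa pJ)$.

### B. Asymptotic Properties: Optimality

We now show that $\Psi_p(\ell)$ in (12) cannot be reduced. The competing estimators are arbitrary functions of the data. They need not have the form (2), and they may depend on $\Phi$, $\sigma$, the kernels, $\delta$ and $\gamma$. We consider a sequence of problems along which all quantities may vary.

**Assumption 2:** $\ell=\log(\kappa/\delta)\to\infty$, $\gamma\to0$, $p\ge6$, and $\log(pJ)+\log(1+1/\delta)=o(\ell)$.

**Theorem 2:** Suppose that Assumptions 1 and 2 hold. Then

$$\inf_{\hat\theta\ \delta\text{-robust}}\Delta_\gamma(\hat\theta)\ge(1-o(1))\Psi_p(\ell)\tag{13}$$

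in each of the following cases.

1) $p=o(\ell)$, the kernel family is any family (3) with $\log\chi=o(\ell)$, and the input is any input with $\lambda_1/\lambda_p=\kappa$ and $\log(\lambda_1/\lambda_5)=o(\ell)$.

2) The kernel is the ridge kernel, $n$ is a multiple of $p$, and the input is a suitable $p$-periodic signal with $\lambda_1/\lambda_p\le\kappa$. No further condition on $p$ is needed.

Theorems 1 and 2 together give the price of robustness.

**Corollary 1:** In either case of Theorem 2, suppose also that $\Lambda=o(\gamma\ell)$. Then

$$\inf_{\hat\theta\ \delta\text{-robust}}\Delta_\gamma(\hat\theta)=(1+o(1))\,\Psi_p\big(\log(\kappa/\delta)\big),$$

and the index rule (9), at the level given in Theorem 1, attains this value to first order.

The additional condition holds, for example, if $p$ and $J$ grow polynomially in $\ell$ and $\gamma=\ell^{-1/2}$.

**Remark 2:** The price in prediction MSE is $2\sigma^2\ell$ when $p\ll\ell$ and $4\sigma^2\ell$ when $p\gg\ell$, with (7) in between. Taking $\delta=\kappa^a$, $0\le a<1$, traces the curve from EB-like to SURE-like behavior. In case 1, every $\delta$-robust estimator has prediction MSE at least $(2-o(1))\sigma^2\ell$ for some system, although plain least squares has $p\sigma^2$ for all systems. Robustness is therefore incompatible with an oracle inequality that is free of the conditioning.

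**Remark 3:** Asymptotic optimality in the sense of [4], [14] does not detect this conflict. Modify the estimator of Theorem 1 so that it also returns $\hat\eta_2$ when $\|\Phi(\hat\theta(\hat\eta_2)-\hat\theta^{\rm eb})\|\le\sigma\varepsilon$, where $\varepsilon=\varepsilon(s)\le1$. It still satisfies (8), and hence (12). On the new event its squared error is at most $(1+\varepsilon)\|\hat\theta^{\rm eb}-\theta\|^2+2\varepsilon\sigma^2/\lambda_p$, so the argument of Appendix D shows that it is $4\delta$-robust.

Now fix $p$, the kernels, $\sigma$, $s$ and $\theta_0\ne0$, and let $\Phi^T\Phi/n$ tend to a positive definite matrix. For each shape, the EB and SURE scales converge almost surely to positive limits [14, Theorem 1 and Corollary 1]. Hence $\|B(\hat\eta_1)z\|$ and $\|B(\hat\eta_2)z\|$ are $O(n^{-1/2})$. Almost surely, the modified estimator equals SURE for all large $n$.

## IV. Comparison with Fixed Indices

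Rule (9) selects the index from the output data. This is essential: an index chosen from the input and the kernel alone can fail badly.

**Proposition 3:** Consider the ridge kernel under Assumption 1. Let $p\ge6$ be even, $n$ a multiple of $p$, and $\kappa\ge C_0p^9$, where $C_0$ is a sufficiently large absolute constant. There is a $p$-periodic input with $\lambda_1/\lambda_p=\kappa$ for which both statements below hold.

1) There is a system with $\mathrm{MSE}^*(\theta_0)\le5\sigma^2$ such that $\mathrm{MSE}(\hat\theta(\hat\eta_\alpha),\theta_0)\ge(p-2)\sigma^2/8$ for all $\alpha\in[1,3/2]$.

2) There is a prior with $\mathrm{df}(\eta_0)\ge1$ such that $R(\hat\theta(\hat\eta_\alpha),\eta_0)\ge\dfrac{\kappa}{Cp^{10}}R(\hat\theta^{\rm eb},\eta_0)$ for all $\alpha\in[3/2,2]$.

For instance, let $\kappa\to\infty$ with $p\sim(\log\kappa)^2$ and $\gamma=(\log\kappa)^{-1/2}$. Every fixed index either has an excess of order at least $(\log\kappa)^2$, or has an impulse response error at least $\kappa^{1-o(1)}$ times that of EB. On the same input, rule (9) is 1-robust and has excess at most $(4+o(1))\log\kappa$. This remains true when (9) uses only the indices 1 and 2.

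## V. Conclusion

We have quantified how far the strengths of EB and SURE can be combined. Under the growth conditions of Corollary 1, staying within a factor $1+\delta$ of EB costs $\sigma^2\Psi_p(\log(\kappa/\delta))$ in prediction MSE, to first order and in the worst case. A simple data-driven index pays no more than this.

The results have three limitations. Robustness is an average under the priors of the kernel family and is not asserted for each individual system. The noise variance is known, and the shapes form a finite set. Finally, the lower-order terms have not been optimized, so the level in Theorem 1 is conservative at moderate condition numbers.

## Appendix

Let $f_B$ denote the density of $\mathcal N(0,B^{-1})$. By (6), EB maximizes $f_{B(\eta)}(z)$. For fixed $j$, the matrices $B(c,j)$ commute, and their eigenvalues decrease continuously from 1 to 0. We call this set *ray $j$* and include $B(\infty,j)=0$ when convenient. Put $S_*=\min_\eta S(B(\eta))$, so that $0\le S_*\le2p$.

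### A. Proof of Lemma 1

Let $s>0$ and take $x$ from (7). Put $\tau=(1+x)/(2+x)\in(1/2,1)$, $\beta=2\tau-1$, and

$$g(r)=\tau\frac{(r-1)^2}{r}-(r-1-\log r).$$

Since $g'(r)=(1-1/r)\big(\tau(1+1/r)-1\big)$, the maximum of $g$ on $[1,\infty)$ is attained at $r=1+x=(1+\beta)/(1-\beta)$. Its value is

$$g_*=\frac{\tau\Psi_p(s)-2s}{p}=\log\frac{1+\beta}{1-\beta}-2\beta\ge\frac23\beta^3.\tag{14}$$

Let $D=S(B_0)-S(B)$ and $M=B_0-\tau B_0^2+\tau B^2$. Then $0\prec M\preceq(\tau+\frac1{4\tau})I$, and Gaussian integration gives

$$2\log Ee^{\tau D/2}=\log\det B_0-\log\det M+2\tau\,\mathrm{Tr}(B-B_0).$$

Add to the right side the vanishing quantity $p-\mathrm{Tr}\,M^{-1}(B_0-\tau B_0^2+\tau B^2)$. Because $\mathrm{Tr}\,(B-M)M^{-1}(B-M)\ge0$, we have $2\mathrm{Tr}B-\mathrm{Tr}M^{-1}B^2\le\mathrm{Tr}M$. Hence

$$2\log Ee^{\tau D/2}\le\log\frac{\det B_0}{\det M}+p-\mathrm{Tr}M^{-1}B_0+\tau\,\mathrm{Tr}\big(M^{-1}B_0^2-2B_0+M\big).$$

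We now argue as in the usual proof of Klein's trace inequality. Let $(m_i,\xi_i)$ and $(b_k,\zeta_k)$ be orthonormal eigenpairs of $M$ and $B_0$. The matrix with entries $(\xi_i^T\zeta_k)^2$ is doubly stochastic, so the right side equals $\sum_{i,k}(\xi_i^T\zeta_k)^2F(m_i,b_k)$, where

$$F(m,b)=\tau\frac{(b-m)^2}{m}-\Big(\frac bm-1-\log\frac bm\Big).$$

We claim that $F(m_i,b_k)\le g_*$. Write $r=b/m$.

- If $r\ge1$, then $(b-m)^2/m=b(r-1)^2/r$ and $b\le1$. Thus $F\le g(r)\le g_*$.
- If $r=1-y<1$, use $\tau m-\frac12\le\tau^2-\frac14\le\frac34\beta$ and $y+\log(1-y)\le-\frac{y^2}2-\frac{y^3}3$. They give $F\le\frac34\beta y^2-\frac13y^3\le\frac9{16}\beta^3\le g_*$.

Therefore $Ee^{\tau D/2}\le e^{pg_*/2}=e^{\tau\Psi_p(s)/2-s}$ by (14). Markov's inequality completes the proof. ∎

### B. Proof of Proposition 1

The bound exceeds one for $s<2$, so let $s\ge2$. Put $L=\Psi_p(s)$, $T=2p+4s$, $h=1/T$, $B_0=B(\eta_0)$ and $\hat B=B(\hat\eta_1)$. Note that $S_*+L\le T$.

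*Step 1: a finite set of competitors.* On each ray, take the $p$ matrices with $\mathrm{Tr}B\in\{0,\dots,p-1\}$, and call the resulting set $\mathcal B$. Moving along a ray to the next such matrix does not increase $\|Bz\|$, and it increases $\mathrm{Tr}(I-B)$ by at most one. Hence $\min_{\mathcal B}S\le S_*+2$.

*Step 2: cells for EB.* For $k\ge0$, let $B_{jk}$ be the matrix on ray $j$ with $-\log\det B_{jk}=kh$. For $k\ge1$, let $\mathcal E_{jk}$ be the event that $\hat B$ lies on ray $j$ between $B_{j,k-1}$ and $B_{jk}$, and that $S(\hat B)>S_*+L$. On this event $B_{jk}\preceq\hat B\preceq e^hB_{jk}$, and these matrices commute. Since EB maximizes the likelihood,

$$f_{B_0}(z)\le f_{\hat B}(z)\le e^{1/2}f_{B_{jk}}(z).\tag{15}$$

Moreover,

$$S(B_{jk})\ge e^{-2h}S(\hat B)\ge(1-2h)(S_*+L)\ge\min_{\mathcal B}S+L-4.$$

We have $L-4\ge\Psi_p(s-2)$ because $\Psi_p'\ge2$. By (15), we may compute the probability of $\mathcal E_{jk}$ under $f_{B_{jk}}$ at the cost of a factor $e^{1/2}$. Lemma 1 and a union bound over $\mathcal B$ then give

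$$P(\mathcal E_{jk})\le e^{5/2}Jp\,e^{-s}.\tag{16}$$

*Step 3: distant cells.* For any $B\succ0$, the standard Hellinger bound reads

$$P\big(f_{B_0}\le e^{1/2}f_B\big)\le e^{1/4}\int\sqrt{f_{B_0}f_B}=e^{1/4}\frac{\det(B_0B)^{1/4}}{\det((B_0+B)/2)^{1/2}}.\tag{17}$$

Put $d_0=-\log\det B_0$. Since $\det(B_0+B)\ge\max\{\det B_0,\det B\}$, (15) and (17) yield

$$P(\mathcal E_{jk})\le e^{1/4}2^{p/2}e^{-|kh-d_0|/4}.\tag{18}$$

For each $j$, apply (16) to the at most $2T^2+1$ indices with $|kh-d_0|\le T$. By (18), the other indices contribute at most $2e^{1/4}(4T+1)e^{-s}$ in total. As $T\ge10$, the sum over all $j$ and $k$ is at most $26J^2pT^2e^{-s}\le13J^2T^3e^{-s}$. ∎

### C. Proof of Proposition 2

Let $L=\Psi_p(s)$, $T=2p+4s$ and $\hat B=B(\hat\eta)$. By (8),

$$\|\hat Bz\|^2\le S_*+L\le T.\tag{19}$$

The error of the estimator associated with $B$ is $d(B)=(I-B)z-\mu=e-Bz$.

*Part 1.* Fix $\mu$ and put $Z(B)=e^Td(B)-\mathrm{Tr}(I-B)$. For deterministic $B$ we have $EZ(B)=0$, and for all $B$,

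$$S(B)=\|e\|^2+\|d(B)\|^2-2Z(B).\tag{20}$$

We first show that, for deterministic $0\preceq B\preceq I$ and $t>0$,

$$E\exp\big(tZ(B)-t^2\|d(B)\|^2\big)\le1.\tag{21}$$

The expectation factorizes in an eigenbasis of $B$. For coordinate $i$ with eigenvalue $b$, put $a=t(1-b)$ and $m=1-2a+2a^2$. The corresponding factor is

$$m^{-1/2}\exp\Big\{-a+t^2b^2\mu_i^2\Big(\frac{(1-2a)^2}{2m}-1\Big)\Big\}.$$

It is at most one, because $m\ge e^{-2a}$ and $(1-2a)^2=2m-1$. This proves (21).

Next we discretize. Along each ray, $\psi(B)=\mathrm{Tr}B+\|B\mu\|^2$ decreases continuously and strictly to zero. Let $\tilde k=\lfloor p\psi(\hat B)\rfloor$, and let $\tilde B$ be the matrix on the ray of $\hat B$ with $\psi(\tilde B)=\tilde k/p$. Then $N=\hat B-\tilde B\succeq0$ satisfies

$$\mathrm{Tr}N\le1/p,\qquad\|N\mu\|^2\le\|\hat B\mu\|^2-\|\tilde B\mu\|^2\le1/p.$$

Consequently,

$$S(\tilde B)\le S_*+L+2,\qquad\big(E\|d(\hat B)-d(\tilde B)\|^2\big)^{1/2}\le2.\tag{22}$$

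By (19), $\|\hat B\mu\|^2\le2T+2\|e\|^2$, so $E\tilde k\le p(3p+2T)$. Also $\rho^2=E\|d(\tilde B)\|^2$ is finite.

Give the $k$th grid point of each ray the weight $1/(J(k+1)(k+2))$, $k\ge0$. These weights sum to at most one. Summing (21) with these weights and applying Jensen's inequality gives

$$tEZ(\tilde B)\le t^2\rho^2+\Lambda_0,\qquad\Lambda_0=\log J+2\log(E\tilde k+2)\le C\log(2J(p+s)).$$

Optimizing over $t$ yields $EZ(\tilde B)\le2\rho\sqrt{\Lambda_0}$. By (20) and (22), for every fixed $\eta$,

$$\rho^2\le E\|d(B(\eta))\|^2+L+2+4\rho\sqrt{\Lambda_0}.$$

Hence $\rho\le(\mathrm{MSE}^*/\sigma^2+L+2)^{1/2}+4\sqrt{\Lambda_0}$. The second bound in (22) now gives (10).

*Part 2.* Let $\mathcal E$ be the event in Proposition 1. Outside $\mathcal E$ we have $\hat\theta=\hat\theta^{\rm eb}$. Everywhere,

$$\|W^{1/2}(\hat\theta-\theta)\|^2\le\sigma^2\lambda_{\max}\big(W(\Phi^T\Phi)^{-1}\big)\|d(\hat B)\|^2.$$

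By (19), $\|d(\hat B)\|^2\le2T+2\|e\|^2\le4T+2(\|e\|^2-T)_+$. Since $y_+\le2e^{y/4}$ and $E\exp(\|e\|^2/4)=2^{p/2}$, we have $E(\|e\|^2-T)_+\le2e^{-s}$. Proposition 1 then gives

$$E\big[\|d(\hat B)\|^2\mathbf 1_{\mathcal E}\big]\le4TP(\mathcal E)+4e^{-s}\le\varepsilon(s).\qquad∎$$

### D. Proof of Theorem 1

Under the prior $\eta_0$, the posterior covariance of $\mu$ is $I-B(\eta_0)$. Every estimator therefore has $E\|\hat\mu-\mu\|^2\ge\mathrm{df}(\eta_0)$. In particular, $R(\hat\theta^{\rm eb},\eta_0)\ge\sigma^2/\lambda_1$ when $\mathrm{df}(\eta_0)\ge1$. For $W=I$, the last term of (11) is

$$\varepsilon(s)\sigma^2/\lambda_p\le\kappa\,\varepsilon(s)R(\hat\theta^{\rm eb},\eta_0)\le\delta R(\hat\theta^{\rm eb},\eta_0).$$

This proves $\delta$-robustness.

For a large absolute constant $C_1$ we have $\varepsilon(\ell+C_1\Lambda)\le e^{-\ell}$. Hence $s\le\ell+C_1\Lambda$, which implies $\Psi_p(s)\le\Psi_p(\ell)+4C_1\Lambda$ and $\log(2J(p+s))\le C\Lambda$. Squaring (10) and using $(a+b)^2\le(1+\gamma)a^2+(1+1/\gamma)b^2$ gives (12). ∎

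### E. Two Auxiliary Lemmas

Robustness is defined relative to EB, so the lower bounds need an upper bound on the error of EB. A crude one suffices.

**Lemma 2:** If $p\ge5$ and $\eta_0=(c_0,1)$ with $c_0\lambda_5\ge\sigma^2$, then $R(\hat\theta^{\rm eb},\eta_0)\le CJ\chi^2p^2c_0$.

*Proof:* Write $\hat\eta_1=(\hat c,\hat\jmath)$ and $c_k=c_0e^{k/p}$. If $\hat\jmath=j$ and $\hat c\in[c_{k-1},c_k]$ with $k\ge1$, then $f_{B(\eta_0)}\le e^{1/2}f_{B(c_k,j)}$, as in (15). The determinant ratio in (17) equals $\prod_i\big(2\sqrt{r_i}/(1+r_i)\big)^{1/2}$, where the $r_i$ are the generalized eigenvalues of $I+c_kG_j$ relative to $I+c_0G_1$. Each factor is at most $\min\{1,(4/r_i)^{1/4}\}$.

With $G=\Phi^T\Phi/\sigma^2$ we have $G_j\succeq G/\chi$ and $G_1\preceq G$. On the span of the five leading eigenvectors of $G$, the generalized Rayleigh quotient is therefore at least $c_k/(2\chi c_0)$. By the Courant–Fischer theorem, five of the $r_i$ are at least this large. The cell thus has probability at most $C\chi^{5/4}e^{-5k/(4p)}$, and

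$$E\hat c\le c_0\Big(1+CJ\chi^{5/4}\sum_{k\ge1}e^{-k/(4p)}\Big)\le CJ\chi^2p\,c_0.$$

If $\hat c>0$, stationarity in $c$ reads $z^TBG_{\hat\jmath}Bz=\mathrm{Tr}\,BG_{\hat\jmath}$ at $B=B(\hat\eta_1)$. Multiplying by $\hat c^2$ gives $(\hat\theta^{\rm eb})^TK_{\hat\jmath}^{-1}\hat\theta^{\rm eb}=\hat c\,\mathrm{Tr}(I-B)$. Hence $\|\hat\theta^{\rm eb}\|^2\le p\hat c$, which also holds when $\hat c=0$. Since $E\|\theta\|^2\le pc_0$, the claim follows. ∎

**Lemma 3:** Let $n$ be a multiple of $p$, and let $\nu_i>0$, $i\in\mathbb Z/p\mathbb Z$, satisfy $\nu_i=\nu_{-i}$. Then there is a $p$-periodic input for which $\Phi^T\Phi$ has the eigenvalues $\nu_i$.

*Proof:* Take $u(t)=(np)^{-1/2}\sum_i\sqrt{\nu_i}\cos(2\pi it/p)$ for all integers $t$. Then $\Phi$ consists of $n/p$ copies of a symmetric circulant matrix with eigenvalues $(p\nu_i/n)^{1/2}$. ∎

### F. Proof of Theorem 2

Let $\hat\theta$ be $\delta$-robust. All $o(\cdot)$ terms below are uniform in $\hat\theta$. Assumption 2 gives

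$$(1+\delta)/\kappa=(1+1/\delta)e^{-\ell}=e^{-\ell+o(\ell)}.$$

In particular, $\kappa\ge p^2$ eventually. Let $P_0$ be the law under the prior $\eta_0=(c_0,1)$ with $c_0=\chi\sigma^2/\lambda_5$. Five eigenvalues of $c_0G_1$ are at least one, so $\mathrm{df}(\eta_0)\ge5/2$. Robustness and Lemma 2 imply

$$E_0\|\hat\theta\|^2\le C(1+\delta)J\chi^2p^2c_0.\tag{23}$$

In both cases we bound the supremum in (5) from below by an average over a random system.

*Case 1.* Let $w$ be a unit eigenvector of $\Phi^T\Phi$ for $\lambda_p$. By (23),

$$E_0(w^T\hat\mu)^2\le\lambda_p\sigma^{-2}E_0\|\hat\theta\|^2\le e^{-\ell'}$$

for some $\ell'=\ell-o(\ell)$. Put $r=2\ell'-2\ell^{3/4}$. Let $P_1$ be the law when $\mu=\mu'+\sqrt r\,w$, with $\mu'$ drawn from the prior $\eta_0$.

Under $P_1$, the log-likelihood ratio of the data with respect to $P_0$ is $\mathcal N(r'/2,r')$, where $r'=r\,w^TB(\eta_0)w\le r$. The event $\mathcal G$ that it is at most $\ell'$ therefore has $P_1(\mathcal G)\to1$. Changing measure gives $E_1[(w^T\hat\mu)^2\mathbf 1_{\mathcal G}]\le1$. Also $E_1(w^T\mu')^2\le\chi\lambda_p/\lambda_5\le1$ eventually. By Minkowski's inequality,

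$$\big(E_1\|\hat\mu-\mu\|^2\big)^{1/2}\ge\sqrt{rP_1(\mathcal G)}-2.$$

Since $\mathrm{MSE}^*\le p\sigma^2$ and $p=o(\ell)$, we obtain $\Delta_\gamma(\hat\theta)\ge(2-o(1))\ell=(1-o(1))\Psi_p(\ell)$.

*Case 2.* By scaling the input we may take $\sigma=1$.

*Step 1: the input.* Put $\omega=\min\{\gamma^{-1/2},\ell^{1/4}\}\to\infty$ and $k=\min\{p-5,\,2\lceil\omega\ell/2\rceil\}$. Then $k=O(\ell^{5/4})$ and $\gamma k=o(\ell)$. Using Lemma 3, assign

- the eigenvalue 1 to the five frequencies $0,\pm1,\pm2$;
- the eigenvalue $p/\kappa$ to a symmetric set $U$ of $k$ further frequencies;
- the eigenvalue $1/\kappa$ to the remaining frequencies, if there are any.

Such a set $U$ exists because $k$ is even or equals $p-5$. We work in a real orthonormal eigenbasis of $\Phi^T\Phi$, in which the coordinates are independent under $P_0$. Here $c_0=1$, and (23) gives $E_0\|\hat\mu_U\|^2\le C(1+\delta)p^3/\kappa$.

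Let $P_*$ be obtained from $P_0$ by setting $\mu_U=0$. The density of the data under $P_*$ is at most $(1+p/\kappa)^{k/2}\le2$ times that under $P_0$. Hence

$$E_*\|\hat\mu_U\|^2\le e^{-\ell+o(\ell)}.\tag{24}$$

*Step 2: a system that the estimator must ignore.* For $0<\ell'\le\ell$, let $y>0$ solve $\frac k2(y-\log(1+y))=\ell'$, and put $t=k(1+y)$. Since $ky=\Psi_k(\ell')+ky/(1+y)$, we have $2\ell'\le ky\le4\ell+k$. Thus $t=O(\ell^{5/4})$.

By Stirling's formula, the chi-square density with $k$ degrees of freedom is at least $e^{-\ell'}/(Ct)$ on $[t,t+1]$. In view of (24), we can therefore choose $\ell'=\ell-o(\ell)$ such that

$$E_*\|\hat\mu_U\|^2\le P_*(\|z_U\|^2\ge t).\tag{25}$$

Put $r=ky-\ell^{7/8}$, which is eventually positive. Let $P_1$ be obtained from $P_*$ by drawing $\mu_U$ uniformly from the sphere of radius $\sqrt r$, independently of everything else.

The likelihood ratio $dP_1/dP_*$ of the data is the spherical average of $e^{-r/2}\cosh(\mu_U^Tz_U)$. It is a nondecreasing function of $\|z_U\|$ with $P_*$-mean one. On $\mathcal G=\{\|z_U\|^2\le t\}$ it is therefore at most $1/P_*(\|z_U\|^2\ge t)$. By (25), $E_1[\|\hat\mu_U\|^2\mathbf 1_{\mathcal G}]\le1$.

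Under $P_1$, $\|z_U\|^2$ has mean $t-\ell^{7/8}$ and variance $2k+4r\le4t$. Chebyshev's inequality gives $rP_1(\mathcal G^c)\le4t^2\ell^{-7/4}=o(\ell)$. Consequently,

$$E_1\|\hat\mu-\mu\|^2\ge E_1\big[(r-2\sqrt r\,\|\hat\mu_U\|)\mathbf 1_{\mathcal G}\big]\ge r-o(\ell).\tag{26}$$

*Step 3: the oracle.* Use the fixed scale $c$ with $cp/\kappa=r/k$. The coordinates in $U$ contribute exactly $kr/(k+r)$ to the MSE. On average under $P_1$, each of the five strong coordinates contributes at most one, and each remaining coordinate at most $1/\kappa+(r/(kp))^2$. Remaining coordinates exist only if $k\ge\omega\ell\ge\ell$, and then $r/k\le5$. Hence

$$E_1\mathrm{MSE}^*(\theta)\le\frac{kr}{k+r}+C\le k+C.$$

Combine this with (26) and $\gamma k=o(\ell)$. Since $r\mapsto r^2/(k+r)$ is 1-Lipschitz and $\Psi_k'\le4$,

$$\Delta_\gamma(\hat\theta)\ge\frac{r^2}{k+r}-o(\ell)\ge\Psi_k(\ell')-o(\ell)\ge\Psi_k(\ell)-o(\ell).$$

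Finally, either $k=p-5$, or both $k/\ell$ and $p/\ell$ are at least $\omega$. The ratio $\Psi_p(\ell)/\ell$ is a continuous function of $p/\ell$ with finite limits at 0 and $\infty$. In both cases, therefore, $\Psi_k(\ell)=\Psi_p(\ell)+o(\ell)$. As $\Psi_p(\ell)\ge2\ell$, this proves (13). ∎

### G. Proof of Proposition 3

Take $\sigma=1$. Since $p$ is even, the frequencies $0$ and $p/2$ are unpaired. Lemma 3 thus provides an input with $\lambda_1=1$, $\lambda_2=\dots=\lambda_{p-1}=p^{-4}$ and $\lambda_p=1/\kappa$. In an eigenbasis, put $b_i=1/(1+c\lambda_i)$ and $a_i=1-b_i$. Let $H(c)$ be the criterion (6) and $\hat c$ its minimizer.

*Part 1.* For all $\alpha\in[1,2]$,

$$cH'(c)=\alpha\sum_ia_ib_i^{\alpha-1}(1-b_iz_i^2)\le\alpha a_1(p-b_1^\alpha z_1^2).$$

Take $\mu_1=\sqrt{3p^7}$ and $\mu_i=0$ for $i>1$. At $c=p^{7/2}$, the squared bias is at most 3 and the variance is at most 2. Hence $\mathrm{MSE}^*\le5$.

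Let $\alpha\le3/2$ and suppose that $e_1>0$. For $0<c\le p^4$ we have $b_1^\alpha z_1^2\ge3p^7/(2p^4)^{3/2}>p$, so $H$ is strictly decreasing there. Thus $\hat c\ge p^4$, and the loss is at least $\frac14\sum_{i=2}^{p-1}e_i^2$. The event $\{e_1>0\}$ has probability $1/2$ and is independent of this sum. The MSE is therefore at least $(p-2)/8$.

*Part 2.* Take the prior with $c_0=p^8$. Then $\mathrm{df}(\eta_0)\ge1$, and Lemma 2 gives $R(\hat\theta^{\rm eb},\eta_0)\le Cp^{10}$. For $i<p$, the variance of $z_i$ is at least $p^4$, so $P(|z_i|<p)\le0.8/p$. Hence the event

$$\{|z_i|\ge p\text{ for all }i<p,\ \ |z_p|\ge5\}$$

has probability at least $1/C$.

Let $\alpha\ge3/2$. On this event, minimizing over $b_i>0$ shows that each term of $H$ with $i<p$ is at least $-|z_i|^{-2(\alpha-1)}/(\alpha-1)\ge-2/p$. For $c\le\kappa$ we have $b_p\ge1/2$, so the last term is at least $25/4-3$. Thus $H>0$ on $[0,\kappa]$, whereas $\min H<0$.

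It follows that $\hat c>\kappa$ on this event. The last coordinate of $\hat\theta(\hat\eta_\alpha)$ then has modulus $a_p|z_p|\sqrt\kappa\ge2\sqrt\kappa$. Therefore

$$R(\hat\theta(\hat\eta_\alpha),\eta_0)\ge\tfrac12E\|\hat\theta(\hat\eta_\alpha)\|^2-p^9\ge\kappa/C$$

when $C_0$ is large enough. ∎
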